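# How Wide Must a Graph Attention Network Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

GATv2 is a standard attention layer for graphs. Its theoretical justification is that it computes *dynamic* attention: with suitable weights, every query node selects any prescribed key node. This guarantee comes from universal approximation and does not say how wide the layer must be. We show that the width is governed by the *density* ρ of the node representations, which is the largest ratio between the size of a subset and its affine rank, rounded up. For any n distinct vectors in ℝ^d, dynamic attention requires width at least ρ/28, and width O(min{ρ + log(d+1) log ρ, ρ²}) suffices. Hence the optimal width is Θ(ρ) for *every* input once n exceeds order d log d log log d, with no assumption of general position, separation or randomness. A factor t in width buys all attention matrices with t nonzero entries per row. The main ingredient is a partition theorem of Sylvester–Gallai type.

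## 1 Introduction

In a graph attention network, each node scores its neighbors and averages their messages according to these scores (Veličković et al., 2018). Brody, Alon and Yahav (2022) showed that the original layer, GAT, ranks the keys in the same order for all queries. They proposed GATv2, whose scoring function is a network with one hidden layer, and proved that it can realize any assignment of keys to queries. They called this property *dynamic attention*.

Their proof lets the hidden layer grow without a bound. A layer that is actually used has a fixed width, and the theorem does not tell us whether that layer is dynamic. One could treat the n² query–key pairs as a dataset and invoke a memorization theorem, which gives width O(n²). No general memorization theorem can do much better: we show that fitting arbitrary scores on these pairs always takes width Ω(n²/d).

Selecting keys turns out to be far cheaper than fitting scores. An affinely independent block of queries can be served by three hidden units, however many keys there are. The difficulty is interference, because those units also act on every other query in the affine hull of the block. This never happens for small blocks in general position, but it is common for Boolean, categorical or low-rank features. We prove that every point set can be split into nearly the minimum number of independent blocks, in an order that makes the interference harmless.

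Our main contribution is a quantitative form of the dynamic attention theorem that is essentially optimal for each individual input. We define the width and the density of a set of node representations (Definitions 3.1 and 3.2), prove that a narrow GATv2 is not dynamic (Theorem 1), and give a nearly matching construction (Theorem 2). The bounds agree up to an absolute constant unless n is within a logarithmic factor of d (Corollary 3). In that remaining range they differ by a factor O(√(log d log log d)), which we do not remove.

## 2 Preliminaries

Throughout, H = {h₁, …, hₙ} ⊂ ℝ^d is a set of n ≥ 2 distinct node representations, used both as queries and as keys. Distinctness is necessary, since equal keys receive equal scores. We write [n] = {1, …, n}. Logarithms are natural, and constants in O, Ω and Θ are absolute.

### 2.1 GATv2 and Dynamic Attention

Fix 0 ≤ β < 1 and let σ(z) = max(z, βz) be the LeakyReLU. A GATv2 head of *width* d′ has parameters a, b ∈ ℝ^{d′} and W ∈ ℝ^{d′×2d}, and computes

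$$e(h_i,h_j)=a^\top\sigma\big(W[h_i\,\|\,h_j]+b\big),\qquad \alpha_{ij}=\frac{\exp e(h_i,h_j)}{\sum_{j'\in[n]}\exp e(h_i,h_{j'})}.$$

Following Brody et al. (2022), this family computes *dynamic attention* for H if, for every map φ: [n] → [n], some parameters satisfy e(hᵢ, h_{φ(i)}) > e(hᵢ, hⱼ) for all i and all j ≠ φ(i). Their Theorem 2 states that this holds when the width is unrestricted.

As in that theorem, W is unconstrained. The tied choice W = [W′ ‖ W′] gives symmetric scores, so it cannot realize the cycle 1 → 2 → 3 → 1 at any width.

### 2.2 Rank and Independent Flats

When speaking of spans and independence, we identify h with (h, 1) ∈ ℝ^{d+1}. Independence thus means affine independence, and any two distinct points are independent. The *rank* of A ⊆ H is r(A) = dim span(A) ≤ d + 1.

A set S ⊆ U is an *independent flat* of U if S is independent and U ∩ span(S) = S. For example, an independent flat of size two is a line through exactly two points of U.

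## 3 The Width of Graph Attention Mechanisms

We first introduce the two quantities to be compared (Section 3.1). We then show that narrow layers fail (Section 3.2) and that slightly wider ones succeed (Section 3.3).

### 3.1 The Importance of Density

**Definition 3.1 (Attention width).** For t ∈ [n], let w_t(H) be the least d′ with the following property. For every row-stochastic n × n matrix P with at most t nonzero entries per row, and every ε > 0, some GATv2 head of width d′ satisfies |αᵢⱼ − Pᵢⱼ| ≤ ε for all i, j. We write w(H) = w₁(H).

Multiplying a by a large number turns a strict maximum of the scores into an almost one-hot row. Thus w(H) is exactly the least width at which GATv2 computes dynamic attention for H.

**Definition 3.2 (Density).** The density of H is

$$\rho(H)=\max_{\emptyset\ne A\subseteq H}\left\lceil\frac{|A|}{r(A)}\right\rceil .$$

By a theorem of Edmonds (1965), ρ(H) is the least number of independent sets that partition H. Always ρ(H) ≥ n/(d+1). The density is larger when many nodes share a low-dimensional affine subspace, where each hidden unit has few effective parameters.

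### 3.2 The Limited Expressivity of Narrow GATv2

**Theorem 1.** *For every A ⊆ H with |A| ≥ max(t, 2),*

$$w_t(H)\ \ge\ \frac{t\,|A|}{28\,r(A)} .$$

*In particular, with ρ = ρ(H), we have w(H) ≥ ρ/28, and w_t(H) ≥ tρ/56 for all t ≤ ρ.*

*Proof.* Let s = |A|, r = r(A) and d′ = w_t(H). Consider the signs of the s²(s−1)/2 differences e(hᵢ, hⱼ) − e(hᵢ, h_{j′}), where hᵢ, hⱼ, h_{j′} ∈ A and j < j′. We count these sign patterns in two ways.

Give each query in A an ordered list of t distinct keys in A. Approximating a matrix P whose positive entries strictly decrease along each list makes these lists the top t keys of their rows. Different choices give different patterns. Since s(s−1)⋯(s−t+1) ≥ (s!)^{t/s} ≥ s^{t/2}, there are at least s^{ts/2} patterns.

For the upper count, we use the standard bound that N linear forms on ℝ^D have at most Σ_{i≤D} 2^i·C(N,i) ≤ (2N+1)^D sign patterns. By positive homogeneity of σ, we may assume a ∈ {±1}^{d′}. The pre-activation of a unit, restricted to aff(A) × aff(A), depends linearly on 2r − 1 parameters. So each unit has at most (2s²+1)^{2r−1} ≤ s^{4(2r−1)} sign patterns on A × A.

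Once a and these patterns are fixed, the score differences are linear forms in (2r−1)d′ parameters. They therefore have at most s^{3(2r−1)d′} patterns. The total is at most 2^{d′}s^{7(2r−1)d′} ≤ s^{14rd′}, which gives ts/2 ≤ 14rd′.

Finally, choose A attaining ρ with |A| ≥ 2. (If ρ = 1, any pair will do.) Then |A| ≥ ρ and |A|/r(A) ≥ ρ/2, which gives the bound for t ≤ ρ. Also, 28w(H) is an integer that is at least |A|/r(A), hence at least ρ. ∎

Taking A = H and t = n gives wₙ(H) ≥ n²/(28(d+1)). This is the cost of fitting arbitrary scores that was mentioned in Section 1.

### 3.3 Building Dynamic Attention of Optimal Width

**Theorem 2.** *There is an absolute constant C such that, for every set H ⊂ ℝ^d of density ρ and every t ∈ [n],*

$$w_t(H)\ \le\ C\,t\cdot\min\big\{\rho+\log(d+1)\log\rho,\ \ \rho^2\big\}.$$

The proof is in Appendix A. It rests on the following notion.

**Definition 3.3 (Peeling).** A *peeling* of H of length L is an ordered partition S₁, …, S_L of H in which each S_ℓ is an independent flat of U_ℓ = S_ℓ ∪ ⋯ ∪ S_L.

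Each block of a peeling costs 3t hidden units. These units can be switched off on all later blocks, and earlier blocks can overrule them. Every peeling has length at least ρ, and the main work is to find one that is not much longer. For this we construct a random independent flat that contains *each* point with probability Ω(1/ρ). We then show that repeatedly removing such flats thins out all dense subspaces at the same time.

**Corollary 3.** *Let λ = log(d+1). If ρ(H) ≥ λ log λ, and in particular if n ≥ (d+1)λ log λ, then*

$$w(H)=\Theta(\rho(H)),\qquad\text{and}\qquad w_t(H)=\Theta(t\rho(H))\ \text{ for all } t\le\rho(H).$$

*Proof.* From log(ρ/λ) ≤ ρ/λ we get λ log ρ ≤ ρ + λ log λ ≤ 2ρ. Apply Theorems 1 and 2. ∎

**Generalization to arbitrary graphs.** Theorem 2 also holds when the softmax runs over the neighborhoods of any graph whose edges contain the support of P. Passing to neighborhoods only deletes keys that were meant to receive no attention. Theorem 1 concerns all pairs, as does the definition of dynamic attention.

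**Complexity.** Under the hypothesis of Corollary 3, a dynamic head needs O(ρd) parameters. Its scores on a graph with m edges can be computed in time O(ρ(nd + m)).

## 4 Examples

We evaluate the bounds on three kinds of node features.

### 4.1 Features in General Position

Suppose n ≥ d and every set of at most d + 1 points of H is independent. Then every set of at most d points is an independent flat. Theorem 1 and Lemma A.1 give, for all t ∈ [n],

$$\frac{tn}{28(d+1)}\ \le\ w_t(H)\ \le\ 3t\left\lceil\frac nd\right\rceil .$$

Dynamic attention thus costs width Θ(n/d), while arbitrary attention matrices cost Θ(n²/d).

### 4.2 Boolean and Categorical Features

Let H = {0,1}^d. A subset of rank r projects injectively onto some r − 1 coordinates, so it has at most 2^{r−1} points. Hence ρ = ⌈2^d/(d+1)⌉ and w(H) = Θ(2^d/d).

Next, let H consist of the m² one-hot encodings of (attribute, value) pairs, with m choices for each. The independent subsets are the forests of the complete bipartite graph K_{m,m}. So ρ is its arboricity ⌈m²/(2m−1)⌉, and w(H) = Θ(m) = Θ(√n).

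### 4.3 Collapsed Features

If m ≥ 2 of the nodes lie on a line, then w(H) ≥ m/56, however large d is and wherever the other nodes lie. At the other extreme, affinely independent features need width at most 3.

### 4.4 Discussion

**What remains open?** When ρ < λ log λ, the bounds on w(H) in Theorems 1 and 2 differ by a factor O(min{ρ, λ log λ/ρ}) = O(√(λ log λ)). We do not know whether w(H) = O(ρ) in this range. Our results also concern expressivity only. The weights may be large, the constant C is not optimized, and we make no claim about training.

## 5 Related Work

**Expressivity of graph attention.** Brody et al. (2022) introduced static and dynamic attention and proved the theorem that we strengthen. Fang et al. (2025) pointed out that limited width restricts MLP scoring functions. They bounded the resulting ranking error for a single query on a particular circulant input. To our knowledge, the width needed for dynamic attention had not been determined, even in general position.

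**Capacity of dot-product attention.** Likhosherstov et al. (2021) approximate sparse attention matrices when the inputs may be chosen to suit the matrix. The closest quantitative work is by Adler (2025), who shows that multi-head dot-product attention stores n relations with total key dimension n/d, up to logarithmic factors. His construction also splits the queries into blocks. Its main analysis is for random embeddings, and his lower bounds assume a margin or finite precision. Our bounds are for a single GATv2 head, hold for each fixed input, and allow arbitrary real weights.

**Memorization.** Serving d points at a time with a few units placed around a hyperplane goes back to Baum (1988). ReLU versions appear in Yun et al. (2019) and Bubeck et al. (2020). These constructions assume general position, and Lemma A.1 adapts their idea to query–key pairs. The counting in Theorem 1 is the usual method for piecewise linear networks (Bartlett et al., 2019).

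**Independent flats.** Bonnice and Edelstein (1967), building on Hansen (1965), proved that a real point set of rank 2k − 1 has an independent flat of size k. See Geelen and Kroeker (2022) and Dadush et al. (2025) for related results over ℂ. Applying the Bonnice–Edelstein theorem greedily gives a peeling of length O(ρ log(d+1)). Our partition theorem replaces this multiplicative loss by an additive one.

Our proof borrows two groups of tools. The first is radial isotropic position (Barthe, 1998; Forster, 2002), together with the use of correlations inside dependent triples by Dvir, Saraf and Wigderson (2014). The second is contention resolution (Chekuri et al., 2014) and the correlation gap of matroids (Calinescu et al., 2007).

## 6 Conclusion

Whether GATv2 computes dynamic attention depends on how its width compares with the density of its input. Width proportional to the density is always necessary. It is also sufficient for every input whose size exceeds the dimension by more than a logarithmic factor. The required width is therefore set by the most crowded affine subspace of the node representations.

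## A Proof for Theorem 2

We use three standard facts about matroids; see Schrijver (2003).

- **(M1) Partition** (Edmonds, 1965). Let K be a positive integer. A finite family of vectors can be partitioned into K independent subfamilies if |B| ≤ K·dim span(B) for every subfamily B.
- **(M2) Union and duality.** Let r be a matroid rank function on U and j a positive integer. Put f_j(B) = max_{A⊆B}(|A| − j·r(A)). Then |B| − f_j(B) is a matroid rank function. The dual matroid has rank function r\*(B) = f_j(U) − f_j(U∖B).
- **(M3) Fractional rank** (Edmonds, 1970). Let r\* be a matroid rank function on U and p ≥ 0. Among vectors q ∈ [0,p]^U with q(B) ≤ r\*(B) for all B, the maximum of q(U) is min_{B⊆U}(r\*(U∖B) + p|B|). Here q(B) = Σ_{x∈B} q_x.

### A.1 From Peelings to Attention

**Lemma A.1.** *If H has a peeling of length L, then w_t(H) ≤ 3tL.*

*Proof.* Fix a block S_ℓ, a key φ(i) for each hᵢ ∈ S_ℓ, and heights gᵢ ≥ 0. We first build three units whose combined output, on queries hᵢ ∈ U_ℓ, equals gᵢ if hᵢ ∈ S_ℓ and j = φ(i), and equals 0 otherwise.

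Let v be a linear function that is injective on H. Since S_ℓ is independent, there are affine functions u and g with u(hᵢ) = v(h_{φ(i)}) and g(hᵢ) = gᵢ on S_ℓ. No point of U_ℓ∖S_ℓ lies in span(S_ℓ). Hence a generic affine function c that vanishes on S_ℓ is nonzero on all of U_ℓ∖S_ℓ. After scaling c up, the affine function

$$z(h_i,h_j)=u(h_i)+c(h_i)-v(h_j)$$

vanishes on U_ℓ × H exactly at the pairs (hᵢ, h_{φ(i)}) with hᵢ ∈ S_ℓ. Evaluating g at the query, we have for M > 0

$$\frac{\sigma(Mz+g)-2\sigma(Mz)+\sigma(Mz-g)}{1-\beta}=\max\{0,\ |g|-M|z|\}.$$

For large M this is the required output.

Now fix P and ε, and treat the blocks in the order L, L−1, …, 1. At block ℓ, let e′ be the score produced by the units chosen so far. Choose a number Γ so large that, for all hᵢ ∈ S_ℓ,

- e′(hᵢ, hⱼ) ≤ Γ + log Pᵢⱼ whenever Pᵢⱼ > 0, and
- e′(hᵢ, hⱼ) ≤ Γ − log(n/ε) whenever Pᵢⱼ = 0.

Add t triples of units. The τ-th triple raises the score of the τ-th supported key of each row in S_ℓ to exactly Γ + log Pᵢⱼ. It has height 0 in rows with fewer than τ supported keys.

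In each such row, αᵢⱼ = Pᵢⱼ/(1+εᵢ) on the support, for some 0 ≤ εᵢ ≤ ε, and αᵢⱼ ≤ ε off the support. The units added afterwards belong to blocks ℓ′ < ℓ. Their combined output is zero on these rows. ∎

### A.2 Dependent Triples Contain Close Pairs

The next lemma is a weak form of the Barthe–Forster theorem. We include the short proof. For y ≠ 0, write ŷ = y/‖y‖.

**Lemma A.2.** *Let K be a positive integer, and let Y be a finite family of vectors in a finite-dimensional real space, with |B| ≤ K·dim span(B) for every subfamily B. Then there is an inner product for which Σ_{y∈Y}⟨ŷ, v⟩² ≤ 2K for every unit vector v.*

*Proof.* Partition Y into K independent families by (M1), and extend each to a basis. Adding vectors only strengthens the claim. Identify the space with ℝ^D, and for invertible T put

$$F(T)=\sum_{y\in Y}\log\|Ty\|^2-K\log\big((\det T)^2\big).$$

Hadamard's inequality, applied to each basis, shows that F is bounded below. Choose T with F(T) within 1/4 of the infimum, and let ŷ = Ty/‖Ty‖.

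Suppose that Σ⟨ŷ, v⟩² > 2K for a unit vector v. Compose T with the map that multiplies v by 1/√2 and fixes v^⊥. Then F changes by

$$\sum_y\log\big(1-\tfrac12\langle\hat y,v\rangle^2\big)+K\log2\ <\ -K+K\log 2\ <\ -\tfrac14,$$

a contradiction. So ⟨T·, T·⟩ is the required inner product. ∎

Call two members x, y of Y *close* if |⟨x̂, ŷ⟩| ≥ 1/2. Parallel vectors are close. We will use two further properties.

- **(C1)** Each member is close to at most 8K members, by Lemma A.2.
- **(C2)** Any three linearly dependent members contain a close pair. Otherwise the Gram matrix of their unit vectors would be strictly diagonally dominant, hence nonsingular.

### A.3 A Random Independent Flat

In this subsection, U ⊆ H has density at most a positive integer k.

Given an ordering of U and a set R ⊆ U, we run the following greedy process. Call x ∉ S *free for S* if S ∪ {x} is an independent flat of U. Start with S = ∅ and examine the points in order. Let S_y be the current set when y is examined. Call y *blocked* if it is not free for S_y. Add y to S if y ∈ R and y is not blocked. Thus S is always an independent flat of U.

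We say that y *threatens* x if

- y precedes x,
- both x and y are free for S_y, and
- x is not free for S_y ∪ {y}.

Every point is free for ∅. So a blocked point is threatened by some point of R, namely the first one whose addition made it cease to be free.

**Lemma A.3.** *For every ordering, every R and every initial segment A of the ordering, there is a set X ⊆ A with |X| ≤ 2k|R ∩ A| such that the points of A∖X receive at most 144k|A| threats in total.*

*Proof.* Let S be the current set after all of A has been examined. We count the threats made at all earlier times inside a single quotient space.

*Step 1: the quotient.* Among subspaces Z ⊇ span(S), choose one that maximizes |U ∩ Z| − 2k·dim Z. Comparison with span(S) shows that the maximum is at least −2k|S|. Since |U ∩ Z| ≤ k·dim Z, the maximum is also at most −k·dim Z. Therefore dim Z ≤ 2|S|, and

$$|U\cap Z|\le 2k|S|\le 2k|R\cap A|.$$

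Put X = A ∩ Z. By maximality, every B ⊆ U∖Z satisfies |B| ≤ 2k·dim((Z + span B)/Z). Hence Lemma A.2 applies, with K = 2k, to the images of U∖Z modulo Z. This defines closeness on U∖Z. By (C1), each point is close to at most 16k points.

*Step 2: classes.* For a subspace V and a point y ∈ U∖V, define the *class of y modulo V* to be U ∩ ((V + ℝy)∖V).

If V ⊆ V′, then a class modulo V that meets a class modulo V′ is contained in it. Indeed, let u be a common point and let u′ be any point of the first class. Then V + ℝu′ = V + ℝu, and so V′ + ℝu′ = V′ + ℝu ≠ V′. Consequently, the classes modulo the members of a chain of subspaces form a *laminar* family: any two are nested or disjoint.

For x ∈ U∖Z, call a set *x-heavy* if at least a quarter of its points are close to x. The maximal members of a laminar family are disjoint, so

$$\text{a laminar family of $x$-heavy sets covers at most $64k$ points.}\tag{1}$$

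*Step 3: three kinds of threats.* Suppose that y threatens x ∈ A∖Z. Then y ∈ A, and so span(S_y) ⊆ Z. The set S_y ∪ {x, y} is independent, because S_y ∪ {y} is an independent flat that does not contain x. Since x is not free for S_y ∪ {y}, the set

$$T=\big(U\cap\operatorname{span}(S_y\cup\{x,y\})\big)\setminus\big(S_y\cup\{x,y\}\big)$$

is nonempty. Because x and y are both free for S_y, the following hold:

- every u ∈ T is congruent to μx + νy modulo span(S_y), with μ ≠ 0 and ν ≠ 0;
- T ∪ {y} is the class of y modulo span(S_y ∪ {x});
- T ∪ {x} is the class of x modulo span(S_y ∪ {y}).

We claim that one of these cases occurs:

1. y ∉ Z and y is close to x;
2. T ∪ {y} is x-heavy;
3. y ∉ Z and T ∪ {x} is y-heavy.

If y ∈ Z, then modulo Z every u ∈ T is a nonzero multiple of x, which gives case 2. Now suppose that y ∉ Z and that y is not close to x. Then x and y are independent modulo Z, so T is disjoint from Z. By (C2), every u ∈ T is close to x or to y. One of x and y is therefore close to at least |T|/2 ≥ (|T|+1)/4 points of T. This gives case 2 or case 3.

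*Step 4: counting.* For fixed x, at most 16k threats fall under case 1.

For fixed x, the subspaces span(S_y ∪ {x}) form a chain as y varies. The sets T ∪ {y} of case 2 are thus laminar, and each contains its own y. By (1), there are at most 64k such y.

For fixed y, the sets T ∪ {x} of case 3 are classes modulo a single subspace, and each contains its own x. By (1), there are at most 64k such x.

The total is at most (16 + 64 + 64)k|A| = 144k|A|. ∎

**Lemma A.4.** *Let p = 1/(2400k), and let R contain each point of U independently with probability p. There is a random independent flat S ⊆ R of U such that Pr[x ∈ R∖S] ≤ p/2 for every x ∈ U.*

*Proof.* First fix an ordering. Whether y is among the first 600k points that threaten x depends only on the part of R preceding y. So the probability that one of those points lies in R is at most 600kp = 1/4. If none of them lies in R, then x can be blocked only if it receives more than 600k threats.

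By Lemma A.3, an initial segment A has at most 2k|R ∩ A| + (144/600)|A| points that receive more than 600k threats. Therefore

$$\sum_{x\in A}\Pr[x\text{ is blocked}]\le\Big(\frac14+\frac1{1200}+\frac{144}{600}\Big)|A|\le\frac{|A|}2 .\tag{2}$$

Let ω be any probability vector on U, and order U by decreasing ω. Then ω is a nonnegative combination of indicators of initial segments, so (2) gives Σₓ ωₓ Pr[x is blocked] ≤ 1/2. By the minimax theorem, there is a distribution on orderings under which every point is blocked with probability at most 1/2.

Draw an ordering from this distribution, independently of R, and run the process. Whether x is blocked is independent of whether x ∈ R. Hence Pr[x ∈ R∖S] ≤ p/2. ∎

### A.4 Halving the Density

We measure progress by the *excess* f_j(U) = max_{A⊆U}(|A| − j·r(A)) from (M2). It is a nonnegative integer, and it vanishes exactly when U has density at most j.

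**Lemma A.5.** *Let U, k and S be as in Lemma A.4, and let η = 1/38400. For every integer j ≥ k/2,*

$$\mathbb E\,f_j(U\setminus S)\le(1-\eta)f_j(U)+\eta f_{j+1}(U).$$

*Proof.* Let r\*(B) = f_j(U) − f_j(U∖B), which is a matroid rank function by (M2). We must show that 𝔼 r\*(S) ≥ η(f_j(U) − f_{j+1}(U)). Put γ = 1/4800, so that pj ≥ γ and η = γ/8.

Let B ⊆ U, and let A ⊆ B attain f_j(B). Then |A| ≥ j·r(A), so p|B| ≥ γ·r(A). It follows that

$$f_j(B)-p|B|\le|A|-(j+\gamma)r(A)\le(1-\gamma)f_j(U)+\gamma f_{j+1}(U).$$

Since r\*(U∖B) = f_j(U) − f_j(B), fact (M3) provides q ∈ [0,p]^U with q(B) ≤ r\*(B) for all B and

$$q(U)\ge\gamma\big(f_j(U)-f_{j+1}(U)\big).\tag{3}$$

Using fresh randomness, keep each x ∈ R with probability qₓ/p, and call the result R′. Then R′ contains each x independently with probability qₓ. By Lemma A.4, 𝔼|R′∖S| ≤ q(U)/2.

The correlation gap inequality states that 𝔼 r\*(R′) ≥ (1 − 1/e)q(U). To recall its proof, let each x arrive according to a Poisson process of rate qₓ. If B is the set of arrivals so far and cl(B) is its closure for r\*, the rank increases at rate q(U∖cl(B)) ≥ q(U) − r\*(B). The expected rank at time 1 is thus at least (1 − 1/e)q(U). By that time each x has arrived with probability 1 − exp(−qₓ) ≤ qₓ, and r\* is monotone.

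Finally, r\*(S) ≥ r\*(R′) − |R′∖S|. So 𝔼 r\*(S) ≥ (1/2 − 1/e)q(U) ≥ q(U)/8, and (3) completes the proof. ∎

**Lemma A.6 (Partition theorem).** *Every H ⊂ ℝ^d of density ρ has a peeling of length O(ρ + log(d+1) log ρ).*

*Proof.* Let k ≥ 2 be a power of two, and let U ⊆ H have density at most k. Define

$$\Phi(U)=\sum_{j=k/2}^{k-1}2^jf_j(U).$$

Since f_k(U) = 0, Lemma A.5 gives 𝔼 Φ(U∖S) ≤ (1 − η)Φ(U) + (η/2)Φ(U). So some independent flat S of U satisfies Φ(U∖S) ≤ (1 − η/2)Φ(U). Remove it and repeat on the remaining set, keeping the same k.

Initially Φ(U) < 2^k|U| ≤ 2^k·k(d+1) ≤ 4^k(d+1). After

$$\Big\lceil\tfrac2\eta\log\big(4^k(d+1)\big)\Big\rceil=O\big(k+\log(d+1)\big)$$

removals, the integer Φ is smaller than 1, hence zero. The remaining set is then empty or has density at most k/2.

Start with U = H and k = 2^{⌈log₂ρ⌉}, and halve k in this way until it equals 1. This uses O(ρ + log(d+1) log ρ) blocks. Whatever remains is independent and forms the last block. ∎

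### A.5 A Bound Independent of the Dimension

**Lemma A.7.** *Every H of density ρ has a peeling of length at most ρ(2ρ − 1).*

*Proof.* Partition H into ρ independent sets by (M1), and let B be one of them. Each y ∈ (H ∩ span B)∖B has a unique expansion in B. Its support has at least two elements, because distinct points are independent.

If Y is a set of such points and B′ is the union of their supports, then |Y| + |B′| ≤ ρ|B′|. By Hall's theorem, we can therefore assign each y to an element of its support so that no element receives more than ρ − 1 points. For each y, draw an edge from its assigned element to another element of its support.

In the resulting graph on B, any m vertices span at most (ρ − 1)m edges. Every subgraph thus has a vertex of degree at most 2ρ − 2, so the graph has a proper coloring with 2ρ − 1 colors. No color class contains a whole support. Each class is therefore an independent flat of H. The classes from all ρ sets, taken in any order, form a peeling. ∎

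*Proof of Theorem 2.* Apply Lemma A.1 to the shorter of the two peelings given by Lemmas A.6 and A.7. ∎
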